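# Optimal space–time tradeoffs for subtraction-free structure discovery in Bayesian networks of bounded indegree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the time needed for structure discovery on $n$ nodes depends on the available space, for subtraction-free programs and arbitrarily large constant indegree. The answer is a function $\tau$ defined by an entropy problem on binary trees. In space about $2^{\sigma n}$ and time about $2^{\tau(\sigma)n}$, a randomized algorithm finds an optimal network and computes arc posteriors with exponentially small relative error. No subtraction-free straight-line program for the underlying sums attains a smaller exponent for all constant indegrees. The tradeoff is the same for the uniform prior as for order-modular priors. In particular, uniform-prior posteriors can be computed deterministically to relative error $2^{-\sqrt n}$ in time $2^{n+o(n)}$, whereas the best published exact bound is $O(2.985^n)$. We also obtain a time–space product of $O(3.12^n)$, below the $3.18^n$ barrier for set systems. Our sums are approximate, and we leave open whether exact summation is possible at the same cost.

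## 1 INTRODUCTION

Given local scores for $n$ variables, structure discovery asks for a highest-scoring directed acyclic graph (DAG), or for the posterior probabilities of features such as arcs. Dynamic programming over node subsets solves the first problem in time and space about $2^n$ (Silander and Myllymäki, 2006). It solves the second within the same bounds if the prior is order-modular (Koivisto and Sood, 2004). Parviainen and Koivisto (2010) point to two shortcomings of these algorithms: they need a special prior, and they exhaust the memory long before their running time becomes infeasible.

An order-modular prior favors DAGs with many topological orders. For the uniform prior and other modular priors, Tian and He (2009) need time about $3^n$. Koivisto and Röyskö (2020) reduced this to $O(2.985^n)$, and Harviainen and Koivisto (2024) sample from the posterior in expected time $O(2.829^n)$. The last two results need no indegree bound.

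As for memory, divide and conquer runs in polynomial space and time about $4^n$ (Gurevich and Shelah, 1987). Partial orders bring the product of time and space down to $3.93^n$ (Koivisto and Parviainen, 2010). Parviainen and Koivisto (2010) carried this over to posterior probabilities and left the best choice of partial orders open. General set systems give $3.864^n$ for exact summation (Dallant and Kozma, 2026) and $3.1861^n$ for optimization (Ameli et al., 2026). Andoni et al. (2026) showed that the best base obtainable from a set system lies between 3.1818 and 3.1819.

In this paper we address both shortcomings for constant indegree. We find the optimal tradeoff among all programs that apply a fixed sequence of additions (or maximizations) and multiplications to the local scores. This class contains partial orders, set systems, sparse zeta transforms, divide and conquer, and all their combinations. Three consequences stand out.

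* The uniform prior can be handled in time $2^{n+o(n)}$, with relative error $2^{-\sqrt n}$.
* Space $O(1.29^n)$ and randomized time $O(2.418^n)$ suffice for an optimal DAG, and for posteriors under either prior with exponentially small relative error.
* In space $2^{\sigma n}$ with small $\sigma$, the optimal time exponent in this class, as the indegree bound grows, is $2-\Theta(\sigma\log(1/\sigma))$.

The results are asymptotic and the constants are large. The lower bound does not cover subtraction, division, or branching on the scores. This restriction matters, since cancellation has recently given subexponential algorithms for some other ordering problems (Tan, 2027).

Section 2 defines the model and the function $\tau$. Section 3 reduces modular priors to a sum over orders with little extra state. Sections 4 and 5 prove the upper and the lower bound, and Section 6 combines them in the main result, Theorem 10.

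## 2 PRELIMINARIES

Logarithms are to base 2. We write $H$ for entropy, $I$ for mutual information, and $h$ for the binary entropy function. An $n$-set has at most $2^{h(p)n}$ subsets of size at most $pn$, for $p\le 1/2$.

### 2.1 SCORES AND POSTERIOR PROBABILITIES

Let $N=\{1,\dots,n\}$ and fix $k\ge1$. All DAGs below have node set $N$ and indegree at most $k$. The parent set of $v$ in a DAG $A$ is $A_v$. The input consists of nonnegative local scores $\beta_v(A_v)$, and $\beta(A)=\prod_v\beta_v(A_v)$. With $e(A)$ the number of topological orders of $A$, put

$$Z_{\rm mod}=\sum_A\beta(A),\qquad Z_{\rm ord}=\sum_A e(A)\,\beta(A),\qquad Z_{\max}=\max_A\beta(A).$$

Up to normalization, the two sums are the marginal likelihoods under a modular and an order-modular prior. We take the order weights of the latter to be constant, although any positive weights computable in polynomial time could be included.

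The posterior probability of an arc, or of any modular feature, is a ratio of two such sums. In the numerator, the scores of parent sets that violate the feature are set to zero. It therefore suffices to evaluate the sums with small relative error.

### 2.2 SUBTRACTION-FREE PROGRAMS

A *program* is a fixed sequence of instructions. Each writes into a register an input, a nonnegative constant, or the sum or product of two registers. Its *time* is the number of instructions and its *space* is the number of registers. For optimization, sums are read as maxima. For algorithms we likewise count operations and stored numbers.

A program is *faithful* if its formal output polynomial is $\sum_A c_A\beta(A)$ with every $c_A>0$. The following observation is standard (Jerrum and Snir, 1982; Jukna, 2015).

**Lemma 1** *Suppose that on all positive inputs a program approximates one of $Z_{\rm mod}$, $Z_{\rm ord}$, $Z_{\max}$ within a factor depending only on $n$. Then it is faithful.*

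**Proof** The output is within an input-independent factor of $Z_{\max}$. Substitute $\beta=2^{\lambda w}$ for a real vector $w$ and let $\lambda\to\infty$. This shows that $w$ has the same maximum over the exponent vectors of the program's monomials as over those of the $\beta(A)$. Hence the two sets have the same convex hull. The hull has 0–1 vertices and so contains no other integer points. Thus the sets are equal. ■

### 2.3 LAYERED SUMS

Let $\Omega$ be a set of states with an initial state $\omega_0$. Suppose that each pair $(S,\omega)$, where $S\subseteq N$, has polynomially many transitions, which can be listed in polynomial time. Each leads to a pair $(S\cup\{v\},\omega')$ with $v\notin S$, and its weight is a nonnegative constant times at most one input. The *layered sum* is the sum, over all $n$-step paths from $(\emptyset,\omega_0)$, of the product of the weights.

Dynamic programming evaluates it in time $2^n|\Omega|\,n^{O(1)}$. For example, $Z_{\rm ord}$ is a layered sum with one state: a transition chooses $v$ and $A_v\subseteq S$. Replacing sums by maxima gives $Z_{\max}$.

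### 2.4 TREE SCHEMES

Divide a linear order into $m$ equal blocks, and let $X$ be the block of a random node. Thus $X$ is uniform on $\{1,\dots,m\}$. For each *cut* $j\in\{1,\dots,m-1\}$, let $B_j$ be the indicator of $X\le j$.

A *scheme of resolution $m$* consists of a binary search tree on the cuts and finite-valued *labels* $Y_1,\dots,Y_{m-1}$, jointly distributed with $X$, such that $Y_j$ determines the label of the parent of $j$. Its *space cost* and *time cost* are, respectively,

$$\max_j H(B_j\mid Y_j)\qquad\text{and}\qquad \max_j\big[\,I(X;Y_j)+H(B_j\mid Y_j)\,\big].$$

Informally, an algorithm guesses the labels of all nodes and tabulates the uncertainty that remains.

For $0\le\sigma\le1$, let $\tau(\sigma)$ be the infimum of the numbers $\tau$ with the following property: for every $\varepsilon>0$, some scheme of resolution at least $1/\varepsilon$ has space cost at most $\sigma+\varepsilon$ and time cost at most $\tau+\varepsilon$.

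Constant labels give costs at most $(1,1)$, which is ordinary dynamic programming. Divide and conquer is the complete binary tree in which $Y_j$ lists the bits $B_i$ on the path from the root to $j$. Its costs are at most $(0,2)$, so $\tau(\sigma)\le2$. Using one label for all cuts gives the formula of Andoni et al. (2026) for set systems, on which our definition is modeled.

## 3 MODULAR PRIORS

To count each DAG once, one can delete its sinks in a canonical order. A dynamic program must then remember the current sinks as well as the deleted nodes, which gives $3^n$ states. We instead delete sinks in a *random* order, chosen so that for every DAG few sinks need to be remembered. The dynamic program sums over the random choices and is itself deterministic.

Fix an integer $J$. In the process below, $R$ is the set of deleted nodes and $Q$ is the set of sinks of the remaining graph that lie in $\{1,\dots,i\}$. A *round* starts from one sink and pursues the sinks it releases, within a random budget. The geometric range of budgets is reminiscent of restart strategies (Luby et al., 1993).

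**Algorithm 1 (random peeling)**

Input: a DAG $A$. Output: an order of deletion.

Start with $R=Q=W=\emptyset$ and $i=t=0$. Repeat $n$ times:

1. If $Q=\emptyset$, increase $i$ to the smallest remaining sink and let $Q=\{i\}$.
2. If $W=\emptyset$ or $t=0$, start a round: draw $q\in Q$ and $t\in\{1,2,4,\dots,2^{J-1}\}$ uniformly and independently, and let $W=\{q\}$.
3. Move $v=\min W$ from $W$ and $Q$ to $R$, and decrease $t$ by one. Add to $W$ and $Q$ the parents $u\le i$ of $v$ that have become sinks.

**Lemma 2** *Let $w=8kn/J$ and suppose $J2^J\le 8n$. For every DAG, the probability that $|Q|$ ever exceeds $3w$ is at most $\delta=3n\exp\!\big(-8n/(J2^J)\big)$.*

**Proof** Consider the remaining graph at the start of a round. For $q\in Q$, let $P(q)$ be the set of nodes from which $q$ is the only reachable sink. These sets are disjoint.

Every node that enters $W$ during the round belongs to $P(q)$. This holds for $q$. Any later node has at least one child, and all its children have been deleted in this round, so the claim follows by induction.

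Let $t$ be the budget drawn and $\Delta$ the change in $|Q|$ over the round. If $|P(q)|\le t$, the round ends with $W=\emptyset$ and $\Delta=-1$. In any case, at most $kt$ nodes are added. Hence

$$0\le \Delta+1\le kt\cdot[\,t<|P(q)|\,]\le b,\qquad\text{where } b=k2^J.$$

The powers of two below $|P(q)|$ sum to at most $2|P(q)|$. Therefore, if the round starts with $|Q|\ge w$,

$$\mathbb E[\Delta+1]\le\frac{2k}{J|Q|}\sum_{q\in Q}|P(q)|\le\frac{2kn}{Jw}=\frac14 .$$

Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\,e^{\Delta/b}\le e^{-1/b}\big(1+1/(2b)\big)\le1$. Thus $e^{|Q|/b}$, observed between rounds, is a supermartingale as long as $|Q|\ge w$.

A stretch of such rounds begins with $|Q|\le w+b$. By the maximal inequality, it reaches $2w$ with probability at most $e^{1-w/b}$. There are at most $n$ stretches. Finally, within a round $|Q|$ rises by at most $b\le w$. ■

Now run Algorithm 1 *blindly*, without knowing $A$. In step 1, guess the new, larger value of $i$. In step 3, guess a parent set $A_v\subseteq N\setminus(R\cup Q)$ of size at most $k$, and guess which subset of $A_v\cap\{1,\dots,i\}$ is added to $W$ and $Q$. A blind run is *complete* if it deletes all nodes.

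**Lemma 3** *The complete blind runs correspond one-to-one to the pairs consisting of a DAG and a run of Algorithm 1 on it.*

**Proof** Every true run is a legal blind run. Conversely, a complete blind run specifies a graph $A$. It is acyclic because parents are deleted after their children. We claim that after each step, $Q$ is exactly the set of remaining sinks of $A$ in $\{1,\dots,i\}$.

A node of $Q$ stays in $R\cup Q$ and cannot be chosen as a parent later, so it is a sink. A remaining node $u\le i$ outside $Q$ must enter $Q$ later, because the run is complete. It cannot enter in step 1, since $i$ only grows. So it enters as the parent of a node deleted later, and it is not a sink.

The claim forces all the other guesses to agree with Algorithm 1 on $A$. ■

Give each iteration the weight $\beta_v(A_v)$ times the probability of its random choices, and forbid $|Q|>3w$. This is a layered sum over the sets $R$, with states $(i,t,Q,W)$. By Lemmas 2 and 3, it equals $\sum_Ac_A\beta(A)$ with $1-\delta\le c_A\le1$. For $J\ge48k$,

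$$|\Omega|\le 2^{(h(24k/J)+24k/J)\,n}\,n^{O(1)}.\tag{1}$$

Taking $J=\lfloor(\log n)/3\rfloor$ gives the following.

**Theorem 4** *For any modular prior, fixed indegree bound, and large $n$, the posterior probabilities of all arcs can be computed deterministically, with relative error at most $2^{-\sqrt n}$, in time and space $2^{\,n+O(n\log\log n/\log n)}$.*

If instead $J$ is a large constant, then $\delta$ is exponentially small and the exponent in (1) is as small as we please.

## 4 AN ALGORITHM FOR EVERY SCHEME

We next evaluate a layered sum at the costs of a given scheme. Our tables are indexed by sets with prescribed intersection sizes, as in Ameli et al. (2026) and Andoni et al. (2026). The recursion passes a table from one side of a cut to the other, much as Kozma and Tan (2026) pass a short vector. The gain over a single set system is that the two sides refine the labels separately, so their repetition counts add instead of multiplying.

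After an arbitrarily small perturbation, the scheme has rational probabilities. By adding $O(1)$ dummy elements that must come last, we may assume that $n$ is a multiple of their common denominator.

A *labeling at cut $j$* is a map $y$ on $N$ that takes each value $c$ exactly $n\Pr(Y_j=c)$ times. A set $S$ is *$i$-typical* for $y$ if

$$|S\cap y^{-1}(c)|=n\Pr(X\le i,\ Y_j=c)\quad\text{for all }c.$$

There are at most $2^{nH(B_j\mid Y_j)}$ sets that are $j$-typical. A chain $S_a\subset\dots\subset S_b$ *fits* $y$ if each $S_i$ is $i$-typical.

Let the subtree of $j$ consist of the cuts $a+1,\dots,b-1$. Let $Y'$ be the label of the parent of $j$, and $y'$ a labeling at that parent. Both are constant if $j$ is the root. A labeling $y$ at $j$ *refines* $y'$ if the map from $Y_j$ to $Y'$ takes $y$ to $y'$. A chain that fits $y$ then fits $y'$.

Conversely, take a chain $S_a\subset\dots\subset S_b$ that fits $y'$, and let $p_j$ be the probability that it fits a uniformly random refinement. The permutations preserving $y'$ act transitively on these chains. So $p_j$ does not depend on the chain, and it is an explicit ratio of products of multinomial coefficients.

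To bound $p_j$, extend the chain to $S_0\subset\dots\subset S_m$, still fitting $y'$. Up to polynomial factors there are $2^{nH(Y_j\mid Y')}$ refinements, and the extended chain fits $2^{nH(Y_j\mid Y',X)}$ of them. Hence

$$p_j\ge 2^{-nI(X;Y_j\mid Y')}\,n^{-O(1)}.\tag{2}$$

Let $G(S,\omega;S',\omega')$ be the total weight of the paths from $(S,\omega)$ to $(S',\omega')$. For a small $\gamma>0$, put $\eta=2^{-2\gamma n}$ and $K=n^2/\eta^2$.

**Algorithm 2 (Propagate$(a,b,y')$)**

Input: a table $F_a$ and a labeling $y'$. Output: an increment to the table $F_b$.

1. If $b=a+1$: for all $a$-typical $S$, all $b$-typical $S'\supset S$, and all $\omega,\omega'$, add $F_a(S,\omega)\,G(S,\omega;S',\omega')$ to $F_b(S',\omega')$.
2. Otherwise, let $j$ be the highest cut strictly between $a$ and $b$. Repeat $r_j=\lceil K/p_j\rceil$ times:
   - (a) Draw a uniformly random refinement $y$ of $y'$ at $j$.
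   - (b) Set $F_j$ to zero on the $j$-typical sets of $y$, and call Propagate$(a,j,y)$.
   - (c) Multiply $F_j$ by the constant $1/(r_jp_j)$, and call Propagate$(j,b,y)$.

We set $F_0(\emptyset,\omega_0)=1$ and all other entries to zero, call Propagate$(0,m,\text{constant})$, and return $\sum_\omega F_m(N,\omega)$. Every entry that is accessed exists, because a set typical for a refinement is typical for the coarser labelings.

The accuracy follows from a random covering argument in the style of Wyner (1975). A call counts only paths whose chain fits $y'$. In step 1 their multiplicity is one. In step 2 it is $1/(r_jp_j)$ times the sum, over the draws that the chain fits, of the product of the multiplicities of its two halves.

By Chernoff's bound, the number of these draws is $(1\pm\eta)r_jp_j$, except with probability $2e^{-n^2/3}$. There are $2^{O(n)}$ calls and chains. So with probability at least $1-2^{-n}$ there is no exception, and by induction every full path has multiplicity between $(1-\eta)^m$ and $(1+\eta)^m$.

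For the running time, (2) and the chain rule bound the total number of iterations at cut $j$ by $K^m2^{nI(X;Y_j)}n^{O(1)}$. We charge each iteration for its table and for its calls that end at once in step 1. Such a call enumerates a $j$-typical set and at most $2^{h(1/m)n}$ choices of the other set. For each pair, it computes $G$ by dynamic programming over the $2^{n/m}$ sets in between. At any moment we store one table per cut and one table for $G$. Choosing $\gamma$ small gives the following.

**Theorem 5** *Fix $\varepsilon>0$ and a scheme of resolution $m$ with space cost $\sigma$ and time cost $\tau$. For some $\gamma>0$ and all large $n$, Algorithm 2 evaluates a layered sum with relative error at most $2^{-\gamma n}$, with probability at least $1-2^{-n}$. It uses*

$$\text{space } 2^{(\sigma+1/m+\varepsilon)n}|\Omega|\qquad\text{and}\qquad\text{time } 2^{(\tau+h(1/m)+1/m+\varepsilon)n}|\Omega|^2 .$$

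*If addition is idempotent and the scaling in step 2(c) is omitted, the result is exact with the same probability.*

The good event does not depend on the scores, so fixing the random choices yields a program in the sense of Section 2.2. The algorithm also applies to the bounded-degree permutation problems of Koivisto and Parviainen (2010), with the last few elements as the state.

## 5 A SCHEME FOR EVERY PROGRAM

We now extract a scheme from an arbitrary faithful program. We first construct DAGs for which certain intermediate values nearly determine a prefix of the node order. The tree of the scheme will record how long these values are kept. We use parse trees (Jerrum and Snir, 1982), expansion as in strongly exponential monotone lower bounds (Srinivasan, 2019), and snapshots of the memory (Hong and Kung, 1981).

Fix $m\ge8$ and $k\ge17m^3+1$. Let $u$ be the largest multiple of $m^3$ with $u+u/m\le n$, and let $r=u/m^2$. The nodes of $U=\{1,\dots,u\}$ are *ordinary*. Another $mr$ nodes are *checkers* $c_{j,i}$, where $1\le j\le m$ is the *level* and $1\le i\le r$. The $O(1)$ remaining nodes will be isolated.

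Choose windows $U_1,\dots,U_r\subseteq U$ of size at most $17m^3$ such that any $r/3$ or more of them cover all but $u/(4m)$ ordinary nodes. To see that they exist, fill each window with $17m^3$ independent uniform samples. A given collection of at least $r/3$ windows misses a given set of at least $u/(4m)$ nodes with probability at most $e^{-17u/12}$. There are at most $4^u$ such pairs, and $4<e^{17/12}$.

For $x:U\to\{1,\dots,m\}$, put $S_j(x)=\{v:x(v)\le j\}$ and define a graph $A^x$ as follows.

* The checkers form a directed path in lexicographic order.
* Checker $c_{j,i}$ has the further parents $S_j(x)\cap U_i$.
* An ordinary node $v$ has the single parent $c_{x(v)-1,r}$ if $x(v)>1$, and no parent otherwise.

The indegree is at most $k$. The graph is acyclic, since we can list $x^{-1}(1)$, then level 1, then $x^{-1}(2)$, and so on.

Call the instructions of the program *gates*. A *parse tree* is obtained by unfolding the output gate, keeping one argument of each sum and both arguments of each product, with no zero constant as a leaf. By faithfulness, the monomials of the parse trees are exactly the $\beta(A)$. In particular, each tree has one input leaf for each node.

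Let $V(g)$ be the set of nodes whose leaves lie below the gate $g$. If $g$ occurs in two trees, exchanging the subtrees below it gives two parse trees again. Hence $V(g)$ depends only on $g$.

Call $x$ *balanced* if it takes each value $u/m$ times. For every balanced $x$, fix a parse tree $T_x$ of $\beta(A^x)$.

**Lemma 6** *If $g$ occurs in $T_x$ and $T_{x'}$, then the graph that takes its parent sets from $A^x$ on $V(g)$ and from $A^{x'}$ elsewhere equals $A^z$ for some $z$.*

**Proof** Call this graph $A$, and let $A'$ be the opposite mixture. Both come from parse trees and are therefore acyclic. Let $z$ and $z'$ be the corresponding mixtures of $x$ and $x'$ on $U$.

In $A$, an ordinary parent $v$ of $c_{j,i}$ lies in $U_i$. It also satisfies $z(v)\le j$, since otherwise the checker path closes a cycle. So the number of arcs from ordinary nodes to checkers is at most

$$\Lambda(z)=\sum_{j,i}|S_j(z)\cap U_i|,$$

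with equality only if $A=A^z$. The same holds for $A'$ and $z'$.

Together, $A$ and $A'$ have $\Lambda(x)+\Lambda(x')$ such arcs. This equals $\Lambda(z)+\Lambda(z')$, because $\Lambda$ is a sum of one term for each ordinary node. Hence both bounds are tight. ■

Say that $g$ *guards* cut $j$ if, for some $a,b\in\{j,j+1\}$, the set $V(g)$ contains at least a third of level $a$ and omits at least a third of level $b$.

**Lemma 7** *If $g$ guards $j$ and occurs in $T_x$ and $T_{x'}$, then $S_j(x)$ and $S_j(x')$ differ in at most $4u/m$ elements.*

**Proof** Take $z$ from Lemma 6. By the choice of the windows, $S_a(z)$ differs from $S_a(x)$ in at most $u/(4m)$ elements, and likewise $S_b(z)$ from $S_b(x')$. The sets $S_a(z)$ and $S_b(z)$ are nested, and their sizes differ by at most $3u/(2m)$. So $S_a(x)$ and $S_b(x')$ differ in at most $2u/m$ elements. Replacing $a$ and $b$ by $j$ changes each of them by at most $u/m$ elements. ■

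Thus a gate that guards $j$ leaves at most $2^{\kappa u}$ possibilities for $S_j(x)$, where $\kappa=h(4/m)$.

For each level $j$, descend $T_x$ toward the child with more checkers of that level, until at most $2r/3$ remain. At least $r/3$ then remain. Call the gate reached the *anchor* of level $j$, and let $t_j$ be its position in the program. The anchors of levels $j$ and $j+1$ both guard cut $j$.

**Lemma 8** *Let $t$ lie between $t_j$ and $t_{j+1}$, inclusive. Just after instruction $t$, some register holds the value of a gate of $T_x$ that guards $j$.*

**Proof** Let $g$ be the earlier of the two anchors and $g'$ the later. If $t$ is the position of $g'$, take $g'$.

Otherwise, let $f$ be the highest ancestor of $g$ in $T_x$, possibly $g$ itself, that has been executed by time $t$. It is neither $g'$ nor an ancestor of $g'$, so it is not the root. Its parent reads it after time $t$, and hence it is in a register.

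We have $V(f)\supseteq V(g)$. Moreover, $V(f)$ is either contained in $V(g')$ or disjoint from it. In both cases it omits at least a third of the level of $g'$. ■

Let the program have space $2^{\sigma n}$ and time $2^{\tau n}$, with $\sigma,\tau\le3$. For each cut $j$, let $D_j$ be the largest power of two not exceeding $|t_j-t_{j+1}|+1$. Let $s_j$ be the first multiple of $D_j$ between $t_j$ and $t_{j+1}$.

The vector $(D_1,\dots,D_{m-1})$ takes $n^{O(1)}$ values. Fix its most frequent value, and let $x$ be uniform on the balanced maps that give this value. Then

$$H(x)\ge u\log m-O(\log n).$$

Build a binary search tree by putting a cut with the largest $D_j$ at the root and recursing on both sides. Let $E_j$ be the list of the $s_i$, where $i$ is $j$ or an ancestor of $j$. Write $S_j=S_j(x)$.

Given $s_j$, Lemma 8 leaves at most $2^{\sigma n}$ candidates for a guarding gate. By Lemma 7,

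$$H(S_j\mid E_j)\le\sigma n+\kappa u.\tag{3}$$

Next, let $i$ be $j$ or an ancestor of $j$. Every cut $l$ between $i$ and $j$, inclusive, lies in the subtree of $i$, so $|t_l-t_{l+1}|<2D_i$. Hence $|s_i-t_j|\le2mD_i$, and $t_j$ leaves at most $4m+1$ values for $s_i$. The position $t_j$ also identifies a gate that guards $j$. Therefore

$$H(E_j)+H(S_j\mid E_j)=H(E_j,S_j)\le\tau n+\kappa u+O(1).\tag{4}$$

We pass to a single node by the chain rule, as Andoni et al. (2026) do for set systems. Let $\nu$ be uniform on $U$ and independent of $x$, and put

$$X=x(\nu),\qquad Y_j=\big(\nu,\ x(1),\dots,x(\nu-1),\ E_j\big).$$

Since $x$ is balanced, $X$ is uniform. Each label determines that of its parent, so this is a scheme. The chain rule gives

$$u\,H(B_j\mid Y_j)\le H(S_j\mid E_j),\qquad u\,H(X\mid Y_j)=H(x\mid E_j)=H(x)-H(E_j).$$

The second relation implies $u\,I(X;Y_j)\le H(E_j)+O(\log n)$. Now apply (3), (4), and $n/u\le1+1/m+o(1)$.

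**Theorem 9** *Let $m\ge8$ and $k\ge17m^3+1$, and let $n$ be large. Suppose a faithful program has space $2^{\sigma n}$ and time $2^{\tau n}$, with $\sigma,\tau\le3$. Then some scheme of resolution $m$ has space and time costs that exceed $\sigma$ and $\tau$, respectively, by at most $h(4/m)+4/m$.*

## 6 THE OPTIMAL TRADEOFF

The two directions combine into our main result.

**Theorem 10** *Let $0\le\sigma\le1$ and $\varepsilon>0$.*

*(a) For every fixed indegree bound and all large $n$, a randomized algorithm using space $2^{(\sigma+\varepsilon)n}$ and time $2^{(\tau(\sigma)+\varepsilon)n}$ computes $Z_{\max}$ exactly. Within the same bounds it computes $Z_{\rm mod}$, $Z_{\rm ord}$, and all arc posteriors under either prior with relative error $2^{-\Omega(n)}$. It fails with probability $2^{-\Omega(n)}$. With suitable random choices fixed, its computation of each $Z$ is a faithful program.*

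*(b) There are an indegree bound $k$ and a constant $\delta>0$ such that, for all large $n$, every faithful program with space at most $2^{(\sigma+\delta)n}$ has time at least $2^{(\tau(\sigma)-\varepsilon)n}$. This applies to every program that approximates one of the three quantities within a factor depending only on $n$.*

**Proof** For (a), apply Theorem 5 to a nearly optimal scheme of large resolution. For $Z_{\rm mod}$, use the layered sum of Section 3 with a large constant $J$.

For (b), the definition of $\tau$ gives $\varepsilon_0\in(0,1]$ such that no scheme of resolution at least $1/\varepsilon_0$ has costs at most $\sigma+\varepsilon_0$ and $\tau(\sigma)-\varepsilon+\varepsilon_0$. Put $\delta=\varepsilon_0/2$ and choose $m\ge\max\{8,1/\varepsilon_0\}$ with $h(4/m)+4/m\le\delta$. A program violating (b) for $k=17m^3+1$ would give such a scheme by Theorem 9. The last sentence is Lemma 1. ■

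An optimal DAG is recovered by storing a maximizing path with each table entry. It remains to say something concrete about $\tau$.

**Theorem 11** *For all $\sigma$ we have $\sigma+\tau(\sigma)\ge3/2$. Moreover, $\tau(0)=2$, and $\tau(\sigma)=2-\Theta(\sigma\log(1/\sigma))$ as $\sigma\to0$.*

**Proof** Consider $d$ cuts on a path from the root of a scheme, the deepest being $j$. The label $Y_j$ determines the labels of the others, and $I(X;Y_j,B_j)=I(X;Y_j)+H(B_j\mid Y_j)$. Hence

$$H(\text{the }d\text{ bits})\le\text{time cost}+(d-1)\cdot\text{space cost}.\tag{5}$$

Scale the cuts to lie in $[0,1]$. The highest cut $p$ in $[1/4,3/4]$ is an ancestor of all other cuts there. By symmetry assume $p\ge1/2$. Together with a cut at $p/2+O(1/m)$, it has entropy $h(p)+p-o(1)\ge3/2-o(1)$. This proves the first claim.

Next, descend the tree always into the longer side. Each interval visited is at least half as long as the previous one. Starting from $[0,1]$, repeatedly jump to the last interval that is at least half as long as the current one, and select its endpoints. A jump from length $\ell$ to $(1-p)\ell$ adds at least $\ell h(p)\ge2p\ell$ to the entropy of the selected bits. Two consecutive jumps at least halve the length. After $2d$ jumps, (5) and $m\to\infty$ give

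$$\tau(\sigma)\ge2-2^{1-d}-4d\sigma .$$

Take $d\to\infty$ if $\sigma=0$, and $d=\lceil\log(1/\sigma)\rceil$ otherwise.

For the upper bound, let $d=\lfloor\log(1/\sigma)\rfloor$ and use a complete tree of depth greater than $d$, with the root at depth 1. Let $L$ be independent of $X$, with $\Pr(L=i)=\sigma2^{i-1}$ for $1\le i\le d$, and $L=0$ otherwise. Let $Y_j$ consist of $L$ and the bits on the path from the root to $j$, except the bit at depth $L$. The space cost is at most $\sigma$.

The bits of a full path have entropy less than 2, and the path discards an interval of length $2^{-i}$ at depth $i$. Suppose it turns the same way at depth $i+1$ or $i+2$ as at depth $i$. Omitting bit $i$ then merges two discarded intervals, the shorter of length at least $2^{-i-2}$. This lowers the entropy by at least $2^{-i-1}$, and so it lowers the mutual information between $X$ and the last label by at least $\sigma/4$.

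Among any three consecutive turns, two agree. Thus $I(X;Y_j)\le2-\lfloor d/3\rfloor\sigma/4$ for every $j$, and $\tau(\sigma)\le2+\sigma-\lfloor d/3\rfloor\sigma/4$. ■

For comparison, each level of divide and conquer placed on top of a fixed set system halves both $\sigma$ and the saving in the time exponent. That construction therefore saves only $O(\sigma)$.

Finally, three label values suffice to pass the barrier for set systems.

**Theorem 12** *We have $\tau(0.3665)\le1.2734$. Hence the tasks of Theorem 10(a) can be solved, with the same guarantees, in space $O(1.29^n)$ and time $O(2.418^n)$. The product is $O(3.12^n)$.*

**Proof** Let $m$ be a multiple of 50, and regard $X$ as the block containing a uniform point $x\in[0,1]$. Define a label $Y\in\{a,b,c\}$ by Table 1 for $x\le1/2$. For $x>1/2$, put $\Pr(c\mid x)=1-\Pr(c\mid1-x)$, and divide the remainder between $a$ and $b$ in the ratio $1:13$.

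The root is the middle cut, and its label is the indicator of $Y=c$. All cuts to its left have label $Y$. Reflecting $x$ complements the root label, so the cuts to its right can use the mirror image of $Y$. It suffices to bound the costs of the root and the left side.

**Table 1:** The label $Y$. The three probabilities are exact and the entropies and slopes are rounded. Here $e=H(p_a,p_b,p_c)+h(p_c)$.

| Interval | $p_a$ | $p_b$ | $p_c$ | $e$ | $t_0$ | $f(t_0)$ | $f'(t_0)$ |
|---|---|---|---|---|---|---|---|
| 0–.20 | .952 | .040 | .008 | 0.37626 | .178 | .36596 | −.0020 |
| .20–.24 | .819 | .156 | .025 | 0.95577 | .220 | .36526 | .0015 |
| .24–.28 | .682 | .275 | .043 | 1.33984 | .260 | .36568 | .0078 |
| .28–.32 | .539 | .397 | .064 | 1.60665 | .300 | .36594 | −.0016 |
| .32–.36 | .393 | .515 | .092 | 1.78236 | .340 | .36610 | .0082 |
| .36–.40 | .261 | .609 | .130 | 1.88160 | .380 | .36627 | .0035 |
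| .40–.44 | .148 | .671 | .181 | 1.92277 | .420 | .36612 | −.0057 |
| .44–.50 | .057 | .743 | .200 | 1.74031 | .447 | .36242 | −.0053 |

The three values have masses $0.3075$, $0.1575$, $0.035$ on the left half, and total masses $0.31$, $0.19$, $0.5$. So the root has conditional entropy $h(0.07)<0.366$.

A cut at $t<1/2$ has conditional entropy

$$f(t)=\sum_y\Pr(Y=y)\,h\big(\Pr(x\le t\mid Y=y)\big).$$

On each interval of the table, $f$ is concave and lies below its tangent at $t_0$. The last two columns then give $f\le0.3665$ throughout.

Adding the contributions of $x$ and $1-x$, we find

$$H(Y\mid X)=\sum_{\text{rows}}(\text{length})\cdot e+0.035\,h(1/14)>0.5722 .$$

Since $H(Y)<1.4791$, we have $I(X;Y)<0.9069$. The root label is a function of $Y$ and carries no more information. The time cost is therefore at most $0.9069+0.3665=1.2734$. ■

The best time–space product of subtraction-free programs, over all constant indegrees, thus has base $2^{\inf_\sigma(\sigma+\tau(\sigma))}$, which lies between $2\sqrt2$ and $3.12$. We have not evaluated it further. We also do not know whether the multiplicities in Sections 3 and 4 can be made exactly one at the same cost.

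## References

- A. J. Ameli, J. Nederlof, and S. Wang. Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661, 2026.
- A. Andoni, J. Dallant, L. Kozma, and H. Yu. Optimal chain density, entropy, and space-time tradeoffs for the TSP. arXiv:2607.11311, 2026.
- J. Dallant and L. Kozma. Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645, 2026.
- Y. Gurevich and S. Shelah. Expected computation time for Hamiltonian path problem. *SIAM Journal on Computing*, 16(3):486–502, 1987.
- J. Harviainen and M. Koivisto. Faster perfect sampling of Bayesian network structures. In *UAI*, 2024.
- J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. In *STOC*, 1981.
- M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.
- S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57(1):160–194, 2015.
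- M. Koivisto and P. Parviainen. A space–time tradeoff for permutation problems. In *SODA*, 2010.
- M. Koivisto and A. Röyskö. Fast multi-subset transform and weighted sums over acyclic digraphs. arXiv:2002.08475, 2020.
- M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5:549–573, 2004.
- L. Kozma and J. Tan. Faster polynomial-space algorithms for poset problems. arXiv:2611.23653, 2026.
- M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4):173–180, 1993.
- P. Parviainen and M. Koivisto. Bayesian structure discovery in Bayesian networks with less space. In *AISTATS*, 2010.
- T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *UAI*, 2006.
- S. Srinivasan. Strongly exponential separation between monotone VP and monotone VNP. arXiv:1903.01630, 2019.
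- J. Tan. Subexponential algorithms for vertex-ordering problems. arXiv:2612.48266, 2027.
- J. Tian and R. He. Computing posterior probabilities of structural features in Bayesian networks. In *UAI*, 2009.
- A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.
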